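\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Finite-precision observations]{Posterior convergence for finite-precision observations in spherically invariant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bayesian inverse problem $Y=L(X)+\gamma Z$ is studied, where $Z$ is an infinite-dimensional Gaussian random variable and the noise level $\gamma$ is random with support $(0,\infty)$. The signal $L(X)$ is assumed to be non-constant, smooth relative to the noise and exponentially integrable. Lasanen found the posterior distribution for this model, and it does not depend on the sample space. Here it is compared with the conditional distribution of $X$ given $\Vert Y-y\Vert<\delta$, as $\delta\to0$. In a Hilbert sample space where the covariance eigenvalues of $Z$ are asymptotic to $ck^{-\alpha}$, the limit exists almost surely but is not the posterior distribution: the likelihood is raised to the power $\alpha/(\alpha-1)$. For Brownian noise in $L^2(0,1)$ the data are counted exactly twice. For an arbitrary separable Banach sample space and bounded signals, convergence in probability to the posterior distribution is shown to hold if and only if $\log[P(\Vert Z\Vert<2r)/P(\Vert Z\Vert<r)]$ is slowly varying at zero. For white noise on a torus, no Banach space of distributions satisfies this condition.
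\end{abstract}

\keywords{Statistical inverse problems, spherically invariant noise, posterior distributions, small ball probabilities, approximate Bayesian computation}
\subjclass[2020]{Primary: 62F15, 60B11; Secondary: 60G15, 65J22, 28A15}
\maketitle

\section{Introduction}

In a Bayesian inverse problem one conditions on an event $Y=y$ of probability zero, whereas a measurement can only report that $Y$ is close to $y$. The posterior distribution is therefore usually read as the limit of what increasingly precise measurements would give. We test this reading on one of the non-Gaussian noise models of Lasanen \cite[Section 5.4]{las}.

The observation is
\[
Y=L(X)+\gamma Z,
\]
where $Z$ is a zero mean Gaussian random variable in a separable Banach space $G$, and the unknown $X$, the noise level $\gamma>0$ and $Z$ are independent. The noise $\gamma Z$ is called spherically invariant. Let $\mu^v(\cdot,y)$ be the posterior distribution that would be correct if the noise were $\sqrt v\,Z$ with $v$ known. A single observation $y$ determines the value $\gamma_y$ of the noise level, and Lasanen proved that the posterior distribution of $X$ is
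\begin{equation}\label{post}
\mu(\cdot,y)=\mu^{\gamma_y^2}(\cdot,y).
\end{equation}
We compare \eqref{post} with the \emph{finite-precision posterior distribution}
\begin{equation}\label{fp}
\mu_\delta(U,y)=P\big(X\in U\,\big|\,\Vert Y-y\Vert<\delta\big).
\end{equation}
This is an elementary conditional probability, so no version has to be chosen. Three topics are treated.
\begin{enumerate}
\item[(i)] The limit of $\mu_\delta$ in Hilbert sample spaces.
\item[(ii)] The Banach sample spaces in which $\mu_\delta$ converges to $\mu$.
\item[(iii)] The resulting limits on the uniqueness and convergence theory of \cite{las}.
\end{enumerate}
In this introduction, the support of $\gamma$ is $(0,\infty)$ and $L(X)$ is not almost surely constant. We also assume that $L=C_Zf$, where $C_Z$ is the covariance operator of $Z$, the mapping $f$ is continuous into $G'$, and $\Vert f(X)\Vert$ has all exponential moments.

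\subsection{Case (i): Hilbert sample spaces}

Suppose that the eigenvalues of $C_Z$ are asymptotic to $ck^{-\alpha}$, $\alpha>1$. Theorem \ref{hilbert} shows that, for almost every observation $y$,
\begin{equation}\label{main}
\mu_\delta(\cdot,y)\longrightarrow\mu^{(1-1/\alpha)\gamma_y^2}(\cdot,y)\quad\text{in variation as }\delta\to0 .
\end{equation}
Thus the limit exists, but it has the wrong noise variance. The model is correctly specified, and the error is present even when $X$ takes only two values.

For white noise on the $d$-dimensional torus and $G=H^{-s}$, formula \eqref{main} raises the likelihood to the power $2s/(2s-d)$. Two Bayesians with the same prior, noise model and data, who measure precision in different Sobolev norms, then disagree in the limit with probability one. Neither obtains \eqref{post}.

\subsection{Case (ii): Banach sample spaces}

Define the doubling exponent of $Z$ by
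\[
d(r)=\log\frac{P(\Vert Z\Vert<2r)}{P(\Vert Z\Vert<r)},
\]
and consider the slow variation condition
\begin{equation}\tag{S}
\lim_{r\to0}\frac{d(r/2)}{d(r)}=1 .
\end{equation}
Theorem \ref{banach} gives a dichotomy that covers every norm. If (S) holds and $f(X)$ is bounded, then $\mu_\delta$ converges to $\mu$ in probability, for all true values of $X$ and $\gamma$. If (S) fails, then along a sequence of precisions the noise level is almost surely underestimated by a fixed factor, and the posterior odds for $X$ are exaggerated.

Condition (S) forces $-\log P(\Vert Z\Vert<r)$ to grow more slowly than every power of $1/r$. It therefore fails for Brownian motion in the supremum norm, and for white noise in every Banach space of distributions on a torus.

\subsection{Case (iii): Uniqueness and convergence of posterior distributions}

Theorem 2.7 of \cite{las} singles out one version of the posterior distribution by requiring continuity in $y$. Whether \eqref{post} is continuous was left open in \cite[Section 5.4]{las}. It is not, for a simple reason (Remark \ref{disc}). The natural next step is to require only that the averages of the posterior distribution over small balls converge to its value at the centre. This would still single out a value at $y$, and in finite dimensions it holds almost everywhere. These averages are exactly \eqref{fp}. Our results show that this extension fails almost everywhere unless (S) holds.

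They also delimit two other results of \cite{las}. The posterior convergence proved there for approximated unknowns has no general counterpart for observations approximated by balls. Likewise, the independence of the sample space \cite[Remark 1]{las} does not pass to the limit of \eqref{fp}.

\subsection{A literature review}

Sufficient conditions for continuous dependence of the posterior distribution on the data are given in \cite{stuart,las,sullivan,latz}. Where they apply, $\mu_\delta$ converges to $\mu$. For finite-dimensional data, conditional distributions are limits of elementary ones almost everywhere \cite{pfanzagl}. The measure \eqref{fp} is the target of approximate Bayesian computation with the full data, and its convergence for finite-dimensional data is a standard justification of that method \cite[Proposition 3.1]{bernton}. Miller and Dunson \cite{miller} relate conditioning on relative entropy neighbourhoods to powers of the likelihood that are smaller than one. The powers found here are larger than one, and they persist at zero tolerance.

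The differentiation theorem is known to be able to fail in infinite dimensions. Preiss \cite{preiss} and Preiss, Riss and Ti\v ser \cite{prt} constructed exceptional sets for Gaussian measures on Hilbert spaces, and Ti\v ser \cite{tiser} proved a positive result for rapidly decreasing eigenvalues. The recent preprints \cite{ldt1,ldt2} treat a spectral condition for differentiation and the effect of renorming. These works concern all functions of a given integrability class. We consider one prescribed function, the posterior probability, under a mixture of mutually singular Gaussian measures, and we identify its limiting averages.

The mechanism is familiar in information theory. The best codebook for a Gaussian source at positive distortion has smaller variance than the source, and maximizing the probability of a ball selects a good codebook rather than the true distribution \cite{dk,hk}. In infinite dimensions, a fixed proportion of the relevant coordinates can remain poorly resolved however small the ball is. Gaussian balls with random centres were studied by Dereich \cite{dereich} and by Dereich and Lifshits \cite{dl}, with the centre drawn from the measure itself. We need to compare different scalings of the measure. As a by-product we improve an upper bound of \cite{dl} (Remark \ref{dlrem}).

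For the positive part of Theorem \ref{banach} we prove a dimension-free remainder estimate in the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{cfm}. The proof starts from their argument. Earlier stability results of this kind are in \cite{hlrv,cf}. We know of no earlier statement of the limit \eqref{main} or of the criterion (S).

\medskip
\emph{Notations:} The letters $c,C$ denote positive constants that may change from line to line. On $\R^n$, the Euclidean norm is $|\cdot|$, and the same symbol is used for the Hilbert--Schmidt norm of matrices and tensors. Standard facts on Gaussian measures and regular variation are taken from \cite{bog} and \cite{bgt}.

\section{Finite-precision posterior distributions}

\begin{definition}
\emph{Assumption A} consists of the following conditions.
\begin{enumerate}
\item $G$ is an infinite-dimensional separable Banach space, and $Z$ is a zero mean Gaussian random variable with topological support $G$ and covariance operator $C_Z:G'\to G$.
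\item $X$ takes values in a Souslin space $F$, and $L=C_Zf$, where $f:F\to G'$ is continuous and $\E\exp(c\Vert f(X)\Vert)<\infty$ for all $c>0$.
\item The distribution $\pi$ of $\gamma^2$ is concentrated on an open interval $J\subset(0,\infty)$ and gives positive mass to each non-empty open subinterval.
\item $X$, $\gamma$ and $Z$ are independent.
\end{enumerate}
\emph{Assumption B} holds if, in addition, $f(X)$ is essentially bounded or $\inf J>0$.
\end{definition}

Assumption A is in force from now on. The condition on the support of $Z$ is only a normalization, since $G$ can be replaced by that support. Set
\[
\ell_y(x)=\langle y,f(x)\rangle-\tfrac12\langle C_Zf(x),f(x)\rangle,\qquad
\mu^v(U,y)=\frac{\int_U e^{\ell_y/v}\,d\mu_X}{\int_F e^{\ell_y/v}\,d\mu_X},
\]
where $\mu_X$ is the prior distribution. Since $\ell_y\le\Vert y\Vert\Vert f\Vert$, the probability $\mu^v(U,y)$ is well defined and continuous in $(v,y)\in(0,\infty)\times G$.

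Let $\gamma_y^2$ be the Ces\`aro limit of the squared coordinates of $y$ in an orthonormal basis of the Cameron--Martin space chosen from $C_Z(G')$. If $y=L(x_0)+\gamma_0Z$, then $\gamma_y=\gamma_0$ almost surely, and \eqref{post} is a version of the posterior distribution \cite[Lemma 5.1 and Theorem 5.3]{las}.

\begin{definition}
A pair $(U,V)$ of Borel subsets of $F$ is \emph{ordered at $y$} if both sets have positive prior probability, $f$ is bounded on $U\cup V$, and $\inf_U\ell_y>\sup_V\ell_y$.
\end{definition}

For an ordered pair, the odds $\mu^v(U,y)/\mu^v(V,y)$ are strictly decreasing in $v$. This is seen by subtracting from $\ell_y$ a number between $\sup_V\ell_y$ and $\inf_U\ell_y$. In particular, the measures $\mu^v(\cdot,y)$, $v>0$, are then all different.

\begin{lemma}\label{pair}
Suppose that $L(X)$ is not almost surely constant. Let $x_0\in F$ and $\gamma_0>0$. Almost surely, there is an ordered pair at $y=L(x_0)+\gamma_0Z$.
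\end{lemma}
\begin{proof}
If $f(x)\ne f(x')$, then $\ell_y(x)-\ell_y(x')$ is a non-degenerate Gaussian random variable. By Fubini's theorem, for almost every $y$ the function $\ell_y$ is not $\mu_X$-essentially constant. Take $U=\{\ell_y>t_2,\Vert f\Vert\le R\}$ and $V=\{\ell_y<t_1,\Vert f\Vert\le R\}$ with suitable $t_1<t_2$ and large $R$.
\end{proof}

\begin{remark}\label{disc}
Every ball in $G$ meets $\{y':\gamma_{y'}^2\in I\}$ in a set of positive probability under the distribution of $Y$, for every open interval $I\subset J$. Hence each number $\mu^v(U,y)$, $v\in J$, is a cluster value at $y$ of every version of the posterior probability of $U$. If $L(X)$ is non-constant, Lemma \ref{pair} shows that every version is setwise discontinuous at almost every $y$. This remains true after a null set of observations is removed.
\end{remark}

We now reduce the study of $\mu_\delta$ to that of
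\[
p_\delta(v,y)=P(\Vert\sqrt v\,Z-y\Vert<\delta),\qquad \Phi(y,r)=-\log P(\Vert Z-y\Vert<r).
\]
The function $\Phi$ is finite, and it is convex on $G\times(0,\infty)$ because Gaussian measures are log-concave. Consequently,
\begin{equation}\label{logconc}
b\mapsto-\log p_\delta(b^{-2},y)=\Phi(by,b\delta)\quad\text{is convex on }(0,\infty).
\end{equation}
The distribution of $\sqrt v\,Z+L(x)$ has the density $z\mapsto e^{\ell_z(x)/v}$ with respect to that of $\sqrt v\,Z$. Integration over a ball gives
\begin{equation}\label{shift}
\left|\log\frac{p_\delta(v,y-L(x))}{p_\delta(v,y)}-\frac{\ell_y(x)}v\right|\le\frac{\delta\Vert f(x)\Vert}v .
\end{equation}

In the next two lemmas, $y$ is fixed and $\delta\le1$ tends to zero along a sequence. We write $p_\delta(v)=p_\delta(v,y)$ and $B_\delta=\{\Vert Y-y\Vert<\delta\}$. Given $B_\delta$, the distribution of $(X,\gamma^2)$ is proportional to $p_\delta(v,y-L(x))\,d\mu_X(x)\,d\pi(v)$. Let $I_0\subset J$ be a compact interval of positive length, $I$ any interval and $a>0$. Then \eqref{shift} and the exponential moments give
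\begin{equation}\label{mass}
P(B_\delta)\ge c\inf_{I_0}p_\delta,\qquad
P(B_\delta,\ \gamma^2\in I,\ \gamma^2\ge a)\le C\sup_Ip_\delta,
\end{equation}
with constants independent of $\delta$.

\begin{lemma}\label{conc}
Let $u,v\in J$ satisfy $p_\delta(u)/p_\delta(v)\to\infty$. Let $I$ be the one of the intervals $(0,v]$ and $[v,\infty)$ that does not contain $u$. Then
\[
P(\gamma^2\in I,\ \gamma^2\ge a\mid B_\delta)\to0
\]
for every $a>0$. Under Assumption B this also holds for $a=0$.
\end{lemma}
\begin{proof}
Once $p_\delta(u)>p_\delta(v)$, property \eqref{logconc} implies that $\sup_Ip_\delta=p_\delta(v)$. It also implies that $p_\delta\ge\sqrt{p_\delta(u)p_\delta(v)}$ on a fixed interval $I_0$ with endpoint $u$. The first claim follows from \eqref{mass}, and it contains the second if $\inf J>0$.

If $f(X)$ is bounded, then \eqref{shift} shows that $p_\delta(u,y-L(x))/p_\delta(v,y-L(x))\to\infty$, uniformly on a set of $x$ of full prior probability. Applying \eqref{logconc} at $y-L(x)$, we get for small $\delta$
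\[
\sup_{v'\in I}p_\delta(v',y-L(x))=p_\delta(v,y-L(x))\le Cp_\delta(v).
\]
This replaces the second estimate in \eqref{mass}.
\end{proof}

\begin{lemma}\label{transfer}
\textup{(a)} Let $v_*>0$. If $P(|\gamma^2-v_*|>\eta\mid B_\delta)\to0$ for every $\eta>0$, then $\mu_\delta(\cdot,y)\to\mu^{v_*}(\cdot,y)$ in variation.

\textup{(b)} If $u<v$ belong to $J$ and $p_\delta(u)/p_\delta(v)\to\infty$, then every pair $(U,V)$ that is ordered at $y$ satisfies
\[
\liminf\frac{\mu_\delta(U,y)}{\mu_\delta(V,y)}\ge\frac{\mu^v(U,y)}{\mu^v(V,y)} .
\]
\end{lemma}
\begin{proof}
Given $B_\delta$ and $\gamma^2=v'$, the density of $X$ with respect to $\mu_X$ is proportional to $\exp((\ell_y+\epsilon)/v')$, where $|\epsilon(x)|\le\delta\Vert f(x)\Vert$ by \eqref{shift}. By dominated convergence, this distribution tends in variation to $\mu^{v_*}(\cdot,y)$ as $(v',\delta)\to(v_*,0)$. This proves (a).

In (b) we may condition the prior on $U\cup V$, which changes neither ratio. Let $\Vert f\Vert\le R$ on this set, and choose $\sup_V\ell_y<t<\inf_U\ell_y$. For small $\delta$ and all $v'\le v$, the conditional odds of $U$ against $V$ are at least
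\[
\frac{\int_U\exp((\ell_y-t-\delta R)/v)\,d\mu_X}{\int_V\exp((\ell_y-t+\delta R)/v)\,d\mu_X},
\]
because the exponent is positive in the numerator and negative in the denominator. This quotient tends to the asserted bound, and $P(\gamma^2\ge v\mid B_\delta)\to0$ by Lemma \ref{conc}.
\end{proof}

\section{Hilbert sample spaces}

Let $G$ be a Hilbert space, identified with its dual. Let $(e_k)$ be an orthonormal eigenbasis of $C_Z$ with eigenvalues $w_1\ge w_2\ge\dots>0$. Write $y_k=\langle y,e_k\rangle/\sqrt{w_k}$. We consider observations such that
\begin{equation}\label{cesaro}
\frac1n\sum_{k=1}^ny_k^2\to v_0\in(0,\infty).
\end{equation}
By the law of large numbers, $y=Y$ satisfies \eqref{cesaro} almost surely, with $v_0=\gamma^2$.

\begin{theorem}\label{hilbert}
Let Assumption A hold, and let $\lambda\mapsto\#\{k:\lambda w_k\ge1\}$ be regularly varying at infinity with index $\theta\in[0,1)$. If $\theta=0$, let Assumption B hold as well. Let $y\in G$ satisfy \eqref{cesaro}, and suppose that $v_*=(1-\theta)v_0$ belongs to $J$. Then, as $\delta\to0$, the distribution of $\gamma^2$ given $\Vert Y-y\Vert<\delta$ converges weakly to the point mass at $v_*$, and
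\[
\mu_\delta(\cdot,y)\to\mu^{v_*}(\cdot,y)\quad\text{in variation}.
\]
In particular, this applies with $\theta=1/\alpha$ if $w_k\sim ck^{-\alpha}$, $\alpha>1$.
\end{theorem}
\begin{proof}
\emph{Step 1: Laplace transforms.} Put $t_k(\lambda)=\lambda w_k/(1+\lambda w_k)$ and
\[
M(\lambda)=\sum_kt_k(\lambda)=\int_0^\infty\#\{k:\lambda xw_k\ge1\}\frac{dx}{(1+x)^2}.
\]
By Potter's bounds and dominated convergence, $M$ is regularly varying with index $\theta$. Also $M(\lambda)\to\infty$. Since $t_k(\lambda)\le1$ decreases to zero in $k$, summation by parts and \eqref{cesaro} give
\begin{equation}\label{abel}
\sum_kt_k(\lambda)y_k^2\sim v_0M(\lambda)\qquad(\lambda\to\infty).
\end{equation}
Let $S_v=\frac12\Vert\sqrt v\,Z-y\Vert^2$. A Gaussian integration in each coordinate yields
\begin{equation}\label{laplace}
K_v(\lambda):=-\log\E e^{-\lambda S_v}=\frac12\sum_k\log(1+\lambda vw_k)+\frac1{2v}\sum_kt_k(\lambda v)y_k^2 .
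\end{equation}
We have $\sum_k\log(1+\lambda w_k)=\int_0^\lambda M(x)\,dx/x$. Hence, for fixed $u,v>0$,
\begin{equation}\label{diff}
K_v(\lambda)-K_u(\lambda)=\tfrac12M(\lambda)\big(h(v)-h(u)+o(1)\big),
\end{equation}
where $h(v)=\int_1^vx^{\theta-1}dx+v_0v^{\theta-1}$. Since $h'(v)=v^{\theta-2}(v-v_*)$, the function $h$ has its unique minimum at $v_*$.

\emph{Step 2: Ball probabilities.} We use the standard exponential change of measure. Fix $u>0$ and put $s=\delta^2/2$. With $t_k=t_k(\lambda u)$, we have as $\lambda\to\infty$
\begin{align*}
\lambda K_u'(\lambda)&=\frac12\sum_k\big(t_k+u^{-1}y_k^2t_k(1-t_k)\big)\asymp M(\lambda),\\
-\lambda^2K_u''(\lambda)&=\sum_k\big(\tfrac12t_k^2+u^{-1}y_k^2t_k^2(1-t_k)\big)\le CM(\lambda).
\end{align*}
Thus, for small $\delta$, there is a unique $\lambda$ with $K_u'(\lambda)=s$, and $\lambda\to\infty$ as $\delta\to0$.

Under $d\widetilde P=e^{K_u(\lambda)-\lambda S_u}dP$, the variable $\zeta=\lambda(S_u-s)$ has mean zero and variance $\sigma^2\le CM(\lambda)$. It is a sum of independent terms $a_k(\xi_k^2-1)+b_k\xi_k$ with standard normal $\xi_k$, so its fourth moment is at most $15\sigma^4$. H\"older's inequality gives
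\[
\sigma/\sqrt{15}\le\widetilde\E|\zeta|=2\widetilde\E\zeta^-\le2\sigma\widetilde P(\zeta<0)^{1/2}.
\]
Together with Chebyshev's inequality, this shows that $\widetilde P(-C\sqrt{M(\lambda)}<\zeta<0)\ge c$. Therefore
\begin{equation}\label{chernoff}
p_\delta(u)\ge c\,e^{\lambda s-K_u(\lambda)-C\sqrt{M(\lambda)}},\qquad p_\delta(v)\le e^{\lambda s-K_v(\lambda)},
\end{equation}
the second estimate being Markov's inequality.

Take $u=v_*$. By \eqref{diff} and \eqref{chernoff}, $p_\delta(v_*)/p_\delta(v)\to\infty$ for every $v\ne v_*$. Under Assumption B, Lemmas \ref{conc} and \ref{transfer}(a) finish the proof.

\emph{Step 3: Small noise levels when $\theta>0$.} By the same lemmas, it remains to find $a>0$ with $P(\gamma^2\le a\mid B_\delta)\to0$. Karamata's theorem gives $K_u(\lambda)=O(M(\lambda))$, so $p_\delta(v_*)\ge e^{-CM(\lambda)}$.

Apply Step 2 to another point $u'\in J$, with its own parameter $\lambda'$. Both $M(\lambda)/\lambda$ and $M(\lambda')/\lambda'$ are of order $s$, and $\theta<1$, so $\lambda'\asymp\lambda$. Hence also $p_\delta(u')\ge e^{-CM(\lambda)}$. By \eqref{logconc} and \eqref{mass},
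\[
P(B_\delta)\ge e^{-CM(\lambda)}.
\]

The coordinates of $L(x)$ are $l_k=\sqrt{w_k}\langle f(x),e_k\rangle$, and $\sum_k|y_kl_k|\le\Vert y\Vert\Vert f(x)\Vert$. Use \eqref{laplace} at $y-L(x)$, drop its first sum, and note that $t_k(\lambda v)/v$ decreases in $v$. For all $v\le a$ this gives
\[
p_\delta(v,y-L(x))\le\exp\Big(\lambda s-\frac1{2a}\sum_kt_k(\lambda a)y_k^2+\frac{\Vert y\Vert\Vert f(x)\Vert}a\Big).
\]
Integrating and using \eqref{abel}, we obtain
\[
P(\gamma^2\le a\mid B_\delta)\le C_a\exp\big((C-\tfrac12v_0a^{\theta-1}+o(1))M(\lambda)\big),
\]
where $C$ does not depend on $a$. The right side tends to zero if $a$ is small.
\end{proof}

\section{Banach sample spaces}

There is no formula like \eqref{laplace} for a general norm. We replace it by inequalities in $\R^n$ whose constants depend neither on the norm nor on $n$.

\subsection{Gaussian balls with random centres}\label{fd}

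In Sections \ref{fd} and \ref{fd2}, $Z$ is standard normal in $\R^n$, and $\Vert\cdot\Vert$ is any norm, with open unit ball $K$. The function
\[
\Phi(y,r)=-\log\Big(r^n\int_Ke^{-|y+rx|^2/2}\,dx\Big)+\text{const}
\]
is smooth, convex, and even in $y$. Differentiation shows that $g=\nabla_y\Phi$ is the mean of $Z$ given $Z\in y+rK$. It also shows that $A=\nabla_y^2\Phi$ is the identity minus the conditional covariance. Thus $0\le A\le I$. Differentiation in $r$ gives
\begin{equation}\label{radial}
-r\partial_r\Phi=\tr A-|g|^2+\langle y,g\rangle .
\end{equation}

For points $p=(y,r)$ and $p'=(y',r')$ we have the following form of a standard inequality for smooth convex functions:
\begin{equation}\label{breg}
\tfrac12|g(p')-g(p)|^2\le\Phi(p')-\Phi(p)-\langle\nabla\Phi(p),p'-p\rangle .
\end{equation}
To prove it, take $\xi=g(p)-g(p')$ in
\[
\Phi(p)+\langle\nabla\Phi(p),p'-p\rangle+\langle g(p),\xi\rangle\le\Phi(y'+\xi,r')\le\Phi(p')+\langle g(p'),\xi\rangle+\tfrac12|\xi|^2 .
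\]

For $b\ge0$ and $r>0$, define
\[
\Psi=\E\Phi(bZ,r),\quad T=\E\tr A(bZ,r),\quad Q=\E|g(bZ,r)|^2,\quad N=-r\partial_r\Psi .
\]
Differentiation under the expectation is justified by $|g|\le|y|$ and \eqref{radial}. Gaussian integration by parts and \eqref{radial} give
\begin{equation}\label{ident}
\partial_b\Psi=bT,\qquad N=(1+b^2)T-Q .
\end{equation}
Since $g$ is odd in $y$ and $A^2\le A$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{poinc}
Q\le b^2T,\qquad\text{hence}\quad 0\le T\le N,\qquad\text{and}\quad\Var\Phi(bZ,r)\le b^2Q .
\end{equation}
The preference for a smaller noise level is measured by
\begin{equation}\label{defD}
D:=N-b^2T=T-Q,\qquad\text{so that}\quad\frac{d}{db}\Psi(b,b\delta)=-\frac{D(b,b\delta)}b .
\end{equation}
Finally, put $\chi(t)=\Phi(0,e^{-t})$.

\begin{lemma}\label{sandwich}
For all $b\ge0$ and $t\in\R$, we have $\chi(t)\le\Psi(b,e^{-t})\le\chi(t+b^2/2)$.
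\end{lemma}
\begin{proof}
We have $\partial_b\Psi=bT\ge0$ and $\frac d{db}\Psi(b,re^{b^2/2})=b(T-N)\le0$. Integrate both inequalities from $b=0$.
\end{proof}

The next lemma says that $N$ can grow only slowly at scales where $D$ is small.

\begin{lemma}\label{growth}
Let $b\ge1$, $q>1$ and $\varepsilon>0$. If $D(b,r)\le\varepsilon N(b,r)$, then
\[
(b^{-2}+1-q-2\varepsilon)\,N(b,r)\le(b^2-1+q^{-1})\,N(b,qr).
\]
\end{lemma}
\begin{proof}
Let the subscripts 1 and 2 refer to the radii $r$ and $qr$, with centre $bZ$. Add \eqref{breg} to the same inequality with $p$ and $p'$ interchanged, and take expectations. This gives
\begin{equation}\label{g12}
Q_1+Q_2-2\E\langle g_1,g_2\rangle\le(q-1)N_1-(1-q^{-1})N_2 .
\end{equation}
Let $Z_s=sZ+\sqrt{1-s^2}Z'$, where $Z'$ is an independent copy of $Z$. The vectors $g_i$ have mean zero, so the Gaussian covariance identity and $0\le A_i\le I$ give
\[
\E\langle g_1,g_2\rangle=b^2\int_0^1\E\tr\big(A_1(bZ)A_2(bZ_s)\big)\,ds\le b^2T_2 .
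\]
By \eqref{ident}--\eqref{defD},
\begin{gather*}
Q_1=b^{-2}N_1-(1+b^{-2})D_1\ge(b^{-2}-2\varepsilon)N_1,\\
Q_2-2b^2T_2=(1-b^2)T_2-N_2\ge-b^2N_2 .
\end{gather*}
Substitution in \eqref{g12} proves the claim.
\end{proof}

\begin{lemma}\label{gap}
Let $1\le a<b$ and $\varepsilon>0$. Put $N=N(b,b\delta)$, and suppose that $D(b,b\delta)\ge\varepsilon N$. Then
\[
P\big(\Phi(aZ,a\delta)-\Phi(bZ,b\delta)<cN\big)\le C/N,
\]
where $c$ and $C$ depend only on $a$, $b$ and $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Gamma=\Psi(a,a\delta)-\Psi(b,b\delta)$ be the mean of the difference. Taking expectations in \eqref{breg} with $p=(bZ,b\delta)$ and $p'=(aZ,a\delta)$, we get
\[
\tfrac12\E|g(p')-g(p)|^2\le\Gamma-\frac{b-a}bD(b,b\delta).
\]
Hence $\Gamma\ge(b-a)\varepsilon N/b$ and $\E|g(p')-g(p)|^2\le2\Gamma$. By \eqref{poinc}, $Q(b,b\delta)\le b^2N\le C\Gamma$, and then also $Q(a,a\delta)\le C\Gamma$. By \eqref{poinc} again, the variance of the difference is at most $C\Gamma$. Chebyshev's inequality finishes the proof.
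\end{proof}

\subsection{A remainder estimate in the (B)-theorem}\label{fd2}

Let $\nu$ be the distribution of $Z$ given $\Vert Z\Vert<e^{-t}$, and let $\Sigma\le I$ be its covariance. Direct differentiation gives
\begin{equation}\label{chider}
\chi'(t)=\tr(I-\Sigma)>0,\qquad\chi''(t)=2\E_\nu|z|^2-\Var_\nu|z|^2 .
\end{equation}
The (B)-theorem \cite{cfm} states that $\chi''\ge0$. We show that if $\chi''$ is small, then most eigenvalues of $\Sigma$ are close to 0 or 1.

\begin{lemma}\label{stab}
We have $\tr(\Sigma-\Sigma^2)\le17\chi''(t)$. In particular, $\chi$ is convex.
\end{lemma}
\begin{proof}
Put $\Delta=2\E_\nu|z|^2-\Var_\nu|z|^2$. By approximation, it suffices to prove $\tr(\Sigma-\Sigma^2)\le17\Delta$ when $\nu$ has density proportional to $e^{-V(z)-|z|^2/2}$, with $V$ smooth, even and convex. All expectations in this proof refer to $\nu$.

Let $\mathcal L$ be the non-negative self-adjoint operator in $L^2(\nu)$ with Dirichlet form $\E|\nabla u|^2$. We use two standard consequences of the convexity of $V$ \cite{bgl}. The spectrum of $\mathcal L$ on functions of mean zero lies in $[1,\infty)$, which is the Poincar\'e inequality. Moreover, on the domain of $\mathcal L$,
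\begin{equation}\label{bochner}
\E(\mathcal Lu)^2\ge\E|\nabla^2u|^2+\E|\nabla u|^2 .
\end{equation}
On odd vector fields, the quadratic form $\mathcal P(W)=\E|\nabla W|^2-\E|W|^2$ is non-negative.

Let $u$ be the even solution of $\mathcal Lu=|z|^2-\E|z|^2$ with mean zero, and put $W=\nabla u$. Then $\Var|z|^2=\E(\mathcal Lu)^2=2\E\langle z,W\rangle$. By \eqref{bochner},
\[
\Var|z|^2=4\E\langle z,W\rangle-\E(\mathcal Lu)^2\le4\E\langle z,W\rangle-2\E|W|^2-\mathcal P(W).
\]
That is,
\[
2\E|z-W|^2+\mathcal P(W)\le\Delta .
\]

Apply the spectral projection $1_{[1,2]}(\mathcal L)$ to each component of $W$, and call the result $W_1$. This field is odd. The spectral theorem gives $\E|W-W_1|^2\le\Delta$ and $\mathcal P(W_1)\le\Delta$. Together with \eqref{bochner}, it also gives
\[
\E|\nabla^2W_1|^2\le\E\langle\mathcal L(\mathcal L-1)W_1,W_1\rangle\le2\Delta .
\]
Let $B=\E\nabla W_1$. Two applications of the Poincar\'e inequality yield
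\[
\E|W_1-Bz|^2\le\E|\nabla W_1-B|^2\le2\Delta .
\]
Consequently,
\[
\E|z-Bz|^2\le3(\tfrac12+1+2)\Delta,\qquad\mathcal P(Bz)\le2\mathcal P(W_1)+2\mathcal P(W_1-Bz)\le6\Delta .
\]
Let $e_i$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\sigma_i\in[0,1]$. The sum of the two left sides equals
\[
\sum_i\big(\sigma_i|e_i-Be_i|^2+(1-\sigma_i)|Be_i|^2\big)\ge\sum_i\sigma_i(1-\sigma_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{lower}
For every $b>0$ there is a constant $C_b$, depending only on $b$, such that
\[
\Psi(b,e^{-t})\ge\chi(t)+\tfrac12b^2\chi'(t)-C_b\chi''(t).
\]
\end{lemma}
\begin{proof}
Put $\Lambda(y)=\log\int e^{\langle y,z\rangle}d\nu(z)$. By the symmetry of $\nu$,
\[
\Phi(y,e^{-t})=\chi(t)+\tfrac12|y|^2-\Lambda(y).
\]
Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with $\sigma_i\le1/2$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. Lemma \ref{stab} and \eqref{chider} give
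\begin{equation}\label{rank}
\dim\mathcal E\ge\chi'(t)-34\chi''(t),\qquad\tr(\Pi\Sigma)\le34\chi''(t).
\end{equation}
By Jensen's inequality,
\begin{equation}\label{jensen}
\Psi(b,e^{-t})\ge\E\Phi(b\Pi Z,e^{-t})=\chi(t)+\tfrac12b^2\dim\mathcal E-\E\Lambda(b\Pi Z).
\end{equation}

For $\xi\in\mathcal E$, let $\nu_\xi$ be the image under $\Pi$ of $e^{\langle\xi,z\rangle-\Lambda(\xi)}d\nu(z)$. Its mean and covariance are the gradient and Hessian of $\Lambda|_{\mathcal E}$. Put $\tau(s)=\E\tr\Cov(\nu_{\sqrt s\,\Pi Z})\le n$. The heat equation gives
\begin{equation}\label{heat}
\E\Lambda(b\Pi Z)=\frac12\int_0^{b^2}\tau(s)\,ds .
\end{equation}

By Pr\'ekopa's theorem, $\nu_\xi$ has a log-concave density with respect to the standard Gaussian measure on $\mathcal E$. Such a measure satisfies Talagrand's inequality $\mathcal W_2^2(\cdot,\nu_\xi)\le2\,\mathrm{KL}(\cdot\,|\,\nu_\xi)$, where $\mathcal W_2$ is the quadratic Wasserstein distance and KL is relative entropy \cite[Chapter 9]{bgl}. Using it in both directions, we find
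\[
\Big(\sqrt{\tr\Cov\nu_{\xi'}}-\sqrt{\tr\Cov\nu_\xi}\Big)^2\le\mathcal W_2^2(\nu_{\xi'},\nu_\xi)\le\langle\xi'-\xi,\nabla\Lambda(\xi')-\nabla\Lambda(\xi)\rangle .
\]
Take $\xi=\sqrt s\,\Pi Z$ and $\xi'=\xi+\sqrt h\,\Pi Z'$, with $h\le1/4$ and $Z'$ an independent copy of $Z$. Integration by parts in $Z'$ shows that the right side has expectation $h\tau(s+h)$. By Minkowski's inequality,
\[
\sqrt{\tau(s+h)}\le\sqrt{\tau(s)}+\tfrac12\sqrt{\tau(s+h)}.
\]
Thus $\tau(s+h)\le4\tau(s)$, and iteration gives $\tau(s)\le4^{4s+1}\tr(\Pi\Sigma)$. Combine this with \eqref{rank}--\eqref{heat}.
\end{proof}

\subsection{The criterion}

We return to the infinite-dimensional space $G$.

\begin{theorem}\label{banach}
Let Assumption A hold. Fix $x_0\in F$ and $\gamma_0>0$ with $\gamma_0^2\in J$, and let the observation be $y=L(x_0)+\gamma_0Z$.

\textup{(a)} If \textup{(S)} and Assumption B hold, then
\[
\sup_U|\mu_\delta(U,y)-\mu(U,y)|\to0\quad\text{in probability as }\delta\to0 .
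\]

\textup{(b)} If \textup{(S)} fails, there are a number $v<\gamma_0^2$ and a deterministic sequence $\delta_j\to0$ with the following properties for almost every $y$. First,
\[
P\big(\gamma^2\ge v\,\big|\,\Vert Y-y\Vert<\delta_j\big)\to0 .
\]
Second, every pair $(U,V)$ that is ordered at $y$ satisfies
\[
\liminf_{j\to\infty}\frac{\mu_{\delta_j}(U,y)}{\mu_{\delta_j}(V,y)}\ge\frac{\mu^v(U,y)}{\mu^v(V,y)}>\frac{\mu(U,y)}{\mu(V,y)} .
\]

In particular, if Assumption B holds and $L(X)$ is not almost surely constant, then the convergence in \textup{(a)} holds if and only if \textup{(S)} holds.
\end{theorem}
\begin{proof}
\emph{Step 1: Approximation.} Expand $Z$ in an orthonormal basis of its Cameron--Martin space. The partial sums $Z_n$ converge to $Z$ almost surely in $G$. Each $Z_n$ is standard normal in an $n$-dimensional normed space, and we mark the associated quantities with the subscript $n$.

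For each $z\in G$, the function $\Phi(z,\cdot)$ is finite and convex, hence continuous. All spheres therefore have Gaussian measure zero. It follows that
\begin{equation}\label{approx}
\Phi_n(bZ_n,r_n)\to\Phi(bZ,r)\quad\text{almost surely if }r_n\to r>0 .
\end{equation}
In particular, $\chi_n(t)\to\chi(t):=\Phi(0,e^{-t})$, so $\chi$ is convex. Let $m$ be its right derivative. By convexity, the limit points of $\chi_n'(t)$ lie between $m(t-)$ and $m(t)$.

Using $k$ linearly independent continuous functionals, we see that $P(\Vert Z\Vert<r)\le C_kr^k$ for every $k$. Hence $m(t)\to\infty$. Since $m$ is non-decreasing and
\[
m(t-\log2)\le d(e^{-t})/\log2\le m(t),
\]
condition (S) is equivalent to $m(t+c)/m(t)\to1$ for one, and then for every, $c>0$.

Finally, for $v=\gamma_0^2/b^2$, formula \eqref{shift} gives
\begin{equation}\label{link}
-\log p_\delta(v,y)=\Phi(bZ,b\delta/\gamma_0)+O(1)\qquad(\delta\to0)
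\end{equation}
for each realization of $Z$.

\emph{Step 2: Proof of} (a). Fix $b>0$ and $\eta\in(0,1)$. By the mean value theorem, $\chi_n''$ equals $(\chi_n'(t)-\chi_n'(t-\eta))/\eta$ somewhere in $[t-\eta,t]$. Apply Lemma \ref{lower} at that point. Since $\Psi_n$ decreases with the radius, this and Lemma \ref{sandwich} give
\begin{multline*}
\chi_n(t-\eta)+\tfrac12b^2\chi_n'(t-\eta)-\frac{C_b}\eta\big(\chi_n'(t)-\chi_n'(t-\eta)\big)\\
\le\Psi_n(b,e^{-t})\le\chi_n(t+b^2/2).
\end{multline*}
Under (S), all limit points of $\Psi_n(b,e^{-t})$ as $n\to\infty$ therefore lie within $(\eta+o(1))m(t)$ of $\chi(t)+\frac12b^2m(t)$. Here $o(1)$ refers to $t\to\infty$.

By \eqref{ident}, \eqref{poinc}, convexity in $b$ and Lemma \ref{sandwich},
\begin{align*}
\Var\Phi_n(bZ_n,e^{-t})\le b^3\partial_b\Psi_n&\le b^2\big(\Psi_n(2b,e^{-t})-\Psi_n(b,e^{-t})\big)\\
&\le b^2\big(\chi_n(t+2b^2)-\chi_n(t)\big).
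\end{align*}
The limit of the last expression is $O(m(t))$. Apply Chebyshev's inequality and pass to the limit by \eqref{approx}. Since $\eta$ is arbitrary and $m(t)\to\infty$,
\[
\frac{\Phi(bZ,e^{-t})-\chi(t)}{m(t)}\to\frac{b^2}2\quad\text{in probability}.
\]
Replacing $t$ by $t-\log b$ and using (S) again, we get
\[
\frac{\Phi(bZ,be^{-t})-\chi(t)}{m(t)}\to\frac{b^2}2-\log b\quad\text{in probability}.
\]
The right side has its unique minimum at $b=1$. By \eqref{link}, $p_\delta(\gamma_0^2,y)/p_\delta(v,y)\to\infty$ in probability for every $v\ne\gamma_0^2$.

Every sequence $\delta\to0$ has a subsequence along which this holds almost surely for all rational $v\ne\gamma_0^2$ in $J$. Along that subsequence, Lemmas \ref{conc} and \ref{transfer}(a) give almost sure convergence in variation. This proves (a).

\emph{Step 3: Scales with large $D$.} Suppose that (S) fails. There are $\rho>1$ and $t_j\to\infty$ with $m(t_j+\frac12)>\rho\,m(t_j)$. For fixed $j$ and all large $n$, it follows that
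\begin{equation}\label{jump}
\chi_n'(t_j+1)\ge\rho\,\chi_n'(t_j).
\end{equation}
Choose successively $R\ge2$ large, $\beta\in(0,1)$ small and $q\in(1,2)$ close to 1, so that
\begin{equation}\label{choice}
\Big(\frac R{R-1}\Big)^2q^2e^{2\beta R}<\rho,\qquad\frac1{q(2-q)}<q^\beta .
\end{equation}
The second inequality is possible because $q(2-q)=1-(q-1)^2$. Then choose $b\in(1,\sqrt2)$ close to 1 and $\varepsilon>0$ small, so that $\gamma_0^2/b^2\in J$ and Lemma \ref{growth} yields
\begin{equation}\label{step}
D_n(b,r)\le\varepsilon N_n(b,r)\quad\Longrightarrow\quad N_n(b,r)\le q^\beta N_n(b,qr).
\end{equation}
These constants do not depend on $j$ or $n$.

We claim that, whenever \eqref{jump} holds, $D_n\ge\varepsilon N_n$ at $(b,e^{-t})$ for some $t\in[t_j-R,t_j+R+1]$. Suppose not. Write $\psi(t)=\Psi_n(b,e^{-t})$, so that $\psi'(t)=N_n(b,e^{-t})$. By convexity in the radius, $e^t\psi'(t)$ is non-decreasing. For $t'<t''$ in $[t_j-R,t_j+R]$, put $k=\lceil(t''-t')/\log q\rceil$. Applying \eqref{step} $k$ times, we obtain
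\begin{equation}\label{slow}
\psi'(t'')\le q\,\psi'(t'+k\log q)\le q^{1+k\beta}\psi'(t')\le q^2e^{2\beta R}\psi'(t').
\end{equation}
On the other hand, $\chi_n(t)\le\psi(t)\le\chi_n(t+1)$ by Lemma \ref{sandwich}. The mean value theorem gives $t'\in[t_j-R,t_j-1]$ and $t''\in[t_j,t_j+R]$ with
\begin{align*}
\psi'(t')&\le\frac{\chi_n(t_j)-\chi_n(t_j-R)}{R-1}\le\frac R{R-1}\chi_n'(t_j),\\
\psi'(t'')&\ge\frac{\chi_n(t_j+R)-\chi_n(t_j+1)}R\ge\frac{R-1}R\chi_n'(t_j+1).
\end{align*}
Together with \eqref{slow} and \eqref{choice}, these inequalities contradict \eqref{jump}. This proves the claim.

\emph{Step 4: Proof of} (b). Let $s_{j,n}$ be a point supplied by the claim. Along a subsequence in $n$, it converges to some $s_j\ge t_j-R$. Convexity in the radius and Lemma \ref{sandwich} give, for every $t$,
\[
(e^2-1)\psi'(t)\ge\psi(t)-\psi(t-2)\ge\chi_n(t)-\chi_n(t-1).
\]
Hence $\liminf_nN_n(b,e^{-s_{j,n}})\ge m(s_j-1)/(e^2-1)$ along this subsequence. Put $a=(1+b)/2$ and $r_j=e^{-s_j}/b$. Lemma \ref{gap} and \eqref{approx} imply
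\[
P\big(\Phi(aZ,ar_j)-\Phi(bZ,br_j)<c\,m(s_j-1)\big)\le C/m(s_j-1).
\]
Pass to a subsequence in $j$ along which the right side is summable, and put $\delta_j=\gamma_0r_j$. By the Borel--Cantelli lemma and \eqref{link},
\[
p_{\delta_j}(\gamma_0^2/b^2,y)\big/p_{\delta_j}(\gamma_0^2/a^2,y)\to\infty\quad\text{almost surely}.
\]
Lemmas \ref{conc} and \ref{transfer}(b) now prove (b) with $v=\gamma_0^2/a^2$. The last statement of the theorem follows from Lemma \ref{pair}.
\end{proof}

\begin{remark}\label{dlrem}
Let $\varphi(r)=\Phi(0,r)$ be the small ball function. Lemma \ref{sandwich}, \eqref{approx} and Fatou's lemma give, in every separable Banach space and for all $r>0$,
\[
\E\Phi(Z,r)\le\varphi(r/\sqrt e).
\]
The asymptotic upper bound in \cite[Corollary 4.4]{dl} is $2\varphi(r/2)$. For Brownian motion in the supremum norm, the limits $\mathcal K_0=\lim r^2\varphi(r)$ and $\mathcal K=\lim r^2\Phi(Z,r)$ exist, the latter almost surely. The ratio $\mathcal K/\mathcal K_0$ is placed between 2 and 8 in \cite[Theorem 6.1 and Remark 6.2]{dl}. Our inequality lowers 8 to $e$.
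\end{remark}

\section{Examples of noise}

In this section Assumption A holds with $J=(0,\infty)$, and $L(X)$ is not almost surely constant. This choice of $J$ covers the symmetric stable sub-Gaussian noise of \cite[Section 5.4]{las}. We shall use the following observation. Under (S) we have $m(t)=e^{o(t)}$, and hence
\begin{equation}\label{subpoly}
\varphi(r)=O(r^{-\beta})\quad\text{for every }\beta>0 .
\end{equation}

\subsection{Brownian noise of unknown intensity}

Let $Z$ be Brownian motion and $G=L^2(0,1)$. Then $w_k\sim ck^{-2}$, and Theorem \ref{hilbert} gives
\[
\mu_\delta(\cdot,y)\to\mu^{\gamma_y^2/2}(\cdot,y)
\]
for almost every $y$. If $X$ takes two values with equal prior probabilities, the limiting odds are the square of the posterior odds. A posterior probability of $9/10$ becomes $81/82$.

In the supremum norm, $\varphi(r)\sim cr^{-2}$, so \eqref{subpoly} fails and Theorem \ref{banach}(b) applies. In distribution, this is also the subordinated noise $B_{\alpha_t}$ of \cite[Section 5.5]{las} with $\alpha_t=\gamma^2t$, in the norm used there.

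\subsection{White noise in spaces of distributions}

Let $Z$ be white noise on the $d$-dimensional torus, and let $G=H^{-s}$ with $s>d/2$. Assumption A asks that $L$ be continuous into $H^s$ and that $\Vert L(X)\Vert_{H^s}$ have all exponential moments. Here $w_k\sim ck^{-2s/d}$, so almost surely
\[
\mu_\delta(\cdot,y)\to\mu^{(1-d/(2s))\gamma_y^2}(\cdot,y).
\]
By Lemma \ref{pair}, different admissible values of $s$ give different limits. If Assumption A holds for all $s>d/2$, every power of the likelihood in $(1,\infty)$ is obtained in this way.

Changing to another space of distributions does not help. Let $G$ be a separable Banach space that carries $Z$ and embeds continuously in the distributions on the torus. By the Banach--Steinhaus theorem, its unit ball is bounded in some $H^{-s}$. The event $\Vert Z\Vert<r$ then forces at least $cr^{-d/s}$ independent standard normal Fourier coefficients to lie in $(-1,1)$, for small $r$. Thus $\varphi(r)\ge cr^{-d/s}$, and Theorem \ref{banach}(b) applies.

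\subsection{White noise in weaker norms}

Give the $k$th squared Fourier coefficient the weight $w_k=\exp(-k^a)$, where $a>0$. The counting function in Theorem \ref{hilbert} is then slowly varying. If $f(X)$ is bounded, $\mu_\delta(\cdot,y)$ converges almost surely to the posterior distribution, although the latter is discontinuous by Remark \ref{disc}. Both alternatives of Theorem \ref{banach} therefore occur for the same noise.

\section{Conclusions}

For spherically invariant noise, the posterior distribution and the limit of increasingly precise measurements are in general different objects. The former depends only on the joint distribution of the unknown and the observation. The latter also depends on the norm in which precision is measured. Under Assumptions A and B, and for a non-constant signal, condition (S) describes exactly the norms for which the two agree in probability. For Hilbert norms with power-law eigenvalues, the disagreement is an explicit power of the likelihood.

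Some questions remain. Outside Theorem \ref{hilbert}, we have obtained convergence under (S) only in probability. When (S) fails, we have proved failure along a sequence of precisions, but have not identified a limit for any non-Hilbert norm, such as the supremum norm for Brownian noise. We have also not treated subordinated noise with a nonlinear time change.

\end{document}
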